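# Sharp Dimension-Free Cut Bounds for Fixed-Rank Unsupervised Least-Squares Classification with Spectral Kernels under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised least-squares classification can be solved exactly in polynomial time if the kernel has fixed rank. We ask how good the resulting clusters are. Let the data have a smooth positive density on $\mathbb R^d$ or on a complete manifold, with Bakry–Émery curvature at least $-\kappa$. Let the kernel be built from the eigenfunctions of the weighted Laplacian with eigenvalues at most $R^2$, assumed finite in number, and let $B$ be the least density-weighted area of a bisecting surface. We show that for $R\ge C_\delta(\sqrt\kappa+B)$ and large samples, the exact solution agrees, up to mass $\delta$, with a $\delta$-balanced cut of weighted area at most $(1+\delta)B$. The constant $C_\delta$ depends on $\delta$ alone, whereas the rank and the sample size depend on the distribution. The proof rests on an isoperimetric inequality for spectral tails whose constant $4/\pi$ is sharp and whose error terms do not involve the dimension. This inequality also shows that half-spaces have asymptotically the least Hermite tail among sets of given Gaussian measure, and it yields the sharp asymptotic constant $(2/\pi)^{3/2}$ in Bourgain's Fourier tail theorem for balanced Boolean functions with small influences.

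**Keywords:** Maximum Margin Clustering, Low-Density Separation, Isoperimetric Inequalities, Fourier Tails

## 1. Introduction

Maximum margin clustering (Xu et al., 2005) searches for the labeling that a kernel classifier fits best. Its square-loss variant (Bach and Harchaoui, 2007; Zhang et al., 2007) is a quadratic problem in the labels, which Gieseke et al. (2013) solve exactly in polynomial time for kernels of fixed rank. For other kernels, they propose to keep the leading eigenvectors. Their analysis leaves open what an exact solution of the truncated problem says about the data.

The usual motivation for these methods is that clusters should be separated by a surface of low density. Narayanan et al. (2006) measure this by the density-weighted area of the surface. Ben-David et al. (2009) give consistent procedures for finding the best hyperplane. García Trillos et al. (2016) prove that optimal graph cuts converge to optimal surfaces in fixed dimension, but finding these cuts is itself a difficult combinatorial task.

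With a single Laplacian eigenfunction, the least-squares problem is spectral clustering. The inequalities of Cheeger (1970) and Buser (1982), whose dimension-free forms were sharpened by De Ponti and Mondino (2021), then determine the best cut only up to a factor that can be large. Using more eigenvectors is an old idea (Alpert and Yao, 1995). Kwok et al. (2013) improve Cheeger's inequality by means of the $r$th eigenvalue, with a factor of order $r$. Guruswami and Sinop (2013) approximate graph cuts to within $1+\delta$ by semidefinite programming when a higher eigenvalue is large compared with the optimal cut value. We are not aware of a $1+\delta$ guarantee for surfaces that is uniform in the dimension.

The difficulty already appears for Gaussian data and the polynomial kernel of degree $k$, where the least-squares objective of a balanced labeling is its Hermite weight above degree $k$. Bourgain (2002) bounded the corresponding Boolean quantity from below by $k^{-1/2-o(1)}$ for functions with small influences. Kindler et al. (2018) obtained the correct order $k^{-1/2}$ in both settings, without the sharp constant. Kalai (2002) had conjectured that majority is extremal among odd transitive-symmetric functions for every $k$, which Mossel et al. (2010) refuted for $k=3$.

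**Contribution:** Suppose that the data distribution has curvature at least $-\kappa$ and that $R^2\ge C_\delta\kappa$. We prove that every labeling with spectral weight $T$ above the eigenvalue $R^2$ can be changed on a set of mass $C_\delta T$ so that its boundary has weighted area at most $(1+\delta)\frac\pi4RT$ (Theorem 7). The constant is sharp, and $C_\delta$ depends on $\delta$ only. This has three consequences.

- For finite-rank kernels built from the Laplacian eigenfunctions, and for $R$ large compared with $\sqrt\kappa$ and with the minimum bisection, the algorithm of Gieseke et al. (2013) comes close to a nearly balanced, nearly minimal cut on large samples (Theorems 9 and 13).
- If $R$ is large compared with $\sqrt\kappa$ and with the Cheeger constant, the spectral subspace up to $R^2$ determines this constant to within a factor $1\pm\delta$ (Corollary 10).
- As $k\to\infty$, half-spaces minimize the Hermite tail to leading order, and majority minimizes the Fourier tail among balanced functions with small influences (Corollaries 11 and 12). Kalai's conjecture thus holds to leading order in the tail.

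## 2. Mathematical Background

We first recall the learning task and then collect the analytic tools.

### 2.1. Unsupervised Regularized Least-Squares Classification

Let $x_1,\dots,x_n$ be patterns in a space $\mathcal X$, let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel on $\mathcal X$, and let $\lambda>0$. With centered features, the task reads

$$\underset{\mathbf y\in\{-1,+1\}^n,\ f\in\mathcal H}{\text{minimize}}\quad \sum_{i=1}^n\big(y_i-(f(x_i)-\bar f)\big)^2+\lambda\|f\|_{\mathcal H}^2,\qquad \bar f=\frac1n\sum_{i=1}^nf(x_i).\tag{1}$$

**Theorem 1 (Gieseke et al. (2013))** *If the centered kernel matrix has fixed rank $r$ and its eigendecomposition is given, then task (1) can be solved in $\mathcal O(n^{r-1})$ time for $r\ge3$ and in $\mathcal O(n^r)$ time for $r\le2$.*

### 2.2. Weighted Laplacians and Cuts

Throughout, $\mathcal X$ is a complete connected Riemannian manifold without boundary, and $\mu=e^{-V}\mathrm{vol}$ is a probability measure with smooth $V$. We assume the *curvature condition*

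$$\mathrm{Ric}+\mathrm{Hess}\,V\ge-\kappa,\qquad\kappa\ge0.\tag{2}$$

This permits pronounced clusters. For example, if standard Gaussian noise is added to any signal in $\mathbb R^d$ of norm at most $\rho$, then (2) holds with $\kappa=\rho^2$.

We write $\operatorname{div}X=\operatorname{div}_{\rm vol}X-\langle\nabla V,X\rangle$ for the weighted divergence, $L=\operatorname{div}\nabla$ for the weighted Laplacian, $A=-L$, and $P_t=e^{-tA}$. Integrals over $\mathcal X$ refer to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. The total variation $\mathrm{TV}(g)$ is the supremum of $\int g\operatorname{div}X$ over smooth compactly supported fields with $|X|\le1$. The *perimeter* of a set is $\operatorname{Per}(S)=\mathrm{TV}(1_S)$. For a smooth boundary, this is the integral of the density over $\partial S$.

A *labeling* is a measurable map $y:\mathcal X\to\{-1,+1\}$, and $y_S=2\cdot1_S-1$. Let $\Pi_R$ be the spectral projection of $A$ onto $[0,R^2]$. The *tail* of $y$ is

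$$T_R(y)=\|y-\Pi_Ry\|^2 .$$

If the range of $\Pi_R$ has finite dimension $r+1$, we call a kernel *spectral with cutoff $R$* if $\mathcal H$ and the constants together span this range. Its centered kernel matrices have rank at most $r$. One example is the truncated heat kernel of $\mu$. Another is the polynomial kernel $(1+\langle x,x'\rangle)^k$ for standard Gaussian data, where $R=\sqrt k$.

For a vector field, put $N(X)^2=\|\nabla X\|^2+\|\operatorname{div}X\|^2$. We need four standard facts; see Bakry et al. (2014) for background.

**(F1)** If $Y$ is a locally Lipschitz field such that $|Y|$ and the negative part of $\operatorname{div}Y$ are integrable, then $\int\operatorname{div}Y=0$. This follows by using cutoff functions that increase to $1$ and whose gradients tend to zero uniformly.

**(F2)** For $f$ in the domain of $L$, Bochner's formula gives $\|\mathrm{Hess}f\|^2\le\|Lf\|^2+\kappa\|\nabla f\|^2$.

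**(F3)** The operators $P_t$ are contractions on $L^1$ and $L^\infty$. For bounded $g$ and $t>0$, the function $P_tg$ is smooth, and

$$\|\nabla P_tg\|_\infty\le\frac{e^{\kappa t}}{\sqrt{\pi t}}\|g\|_\infty,\qquad\|g-P_tg\|_1\le2e^{\kappa t}\sqrt{t/\pi}\;\mathrm{TV}(g).$$

For the first bound, see Bakry and Ledoux (1996) and De Ponti and Mondino (2021). The second follows from it by duality and integration in $t$, as in Ledoux (1994).

**(F4)** Let $Z$ be a measurable field with $|Z|\le1$, and let $t>0$ with $\kappa t\le1$. Then there is a smooth field $X$ with

$$|X|\le1,\qquad N(X)^2\le\frac{2\|Z\|^2}t,\qquad-\int g\operatorname{div}X=e^{-\kappa t}\int\langle\nabla P_tg,Z\rangle\quad\text{for all }g\in L^2.$$

Indeed, the weighted Hodge Laplacian $H\ge0$ satisfies $\nabla P_t=e^{-tH}\nabla$ and $|e^{-tH}Z|\le e^{\kappa t}P_t|Z|$ (Bakry, 1987). For $X=e^{-\kappa t}e^{-tH}Z$, the Weitzenböck formula and the spectral theorem give $N(X)^2\le2\int\langle X,HX\rangle+\kappa\|X\|^2\le(\frac1{et}+\kappa)\|Z\|^2$.

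## 3. Minimum Cuts via Unsupervised Least-Squares

For a fixed set in $\mathbb R^d$, the perimeter can be read off from the Fourier transform at high frequencies (Beretti and Gennaioli, 2024). Here the labeling may depend on both $R$ and the dimension. We must therefore rule out that oscillations at scale $1/R$ lower the objective. We do so on the line first and then transfer the result along vector fields.

Below, $C$ denotes absolute constants and $C_\delta\ge1$ denotes constants that depend only on $\delta$. Both may change from line to line. Multiplying the metric by $R^2$ divides $A$ and $\kappa$ by $R^2$ and divides perimeters by $R$. Hence we may take $R=1$ in the proofs.

### 3.1. The One-Dimensional Problem

**Lemma 2** *Let $g:\mathbb R\to\mathbb R$ be smooth and have a zero. If $g'\in L^2(\mathbb R)$ has Fourier transform supported in $[-1,1]$, then $E:=\int_{\mathbb R}(1-|g|)^2\ge4/\pi$.*

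**Proof** Assume $E<\infty$. Since $g'$ is bounded, $|g|\to1$ at $\pm\infty$. So $g$ is a bounded real analytic function with spectrum in $[-1,1]$ and finitely many real zeros. With $M=\sup|g|\ge1$, Bernstein's inequality gives $|g'|,|g''|\le M$.

Let $s_1<s_2<\cdots$ be the sign changes of $g$. The Fourier transforms of $(\operatorname{sign}g-g)'$ and $(\operatorname{sign}g)'$ agree outside $[-1,1]$. Plancherel's theorem thus gives

$$E\ge\frac4\pi\int_1^\infty\Big|\sum_j(-1)^je^{i\xi s_j}\Big|^2\frac{d\xi}{\xi^2}.\tag{3}$$

This settles the case of exactly one sign change.

*Zero or two sign changes.* We may assume that $\operatorname{sign}g=1-2\cdot1_J$ almost everywhere, for an interval $J$ of length $\ell\ge0$. Then $q=1-g$ lies in $L^2$ and has spectrum in $[-1,1]$. Hence $a=\sup|q|$ satisfies $\pi a^2\le\int q^2$, and $a\ge1$ because $g$ has a zero. For $\ell\le1$, we get

$$E=\int(q-2\cdot1_J)^2\ge\pi a^2-4\ell(a-1)\ge\pi .$$

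For $\ell\ge1$, it suffices by (3) to show that $\int_1^\infty(1-\cos\ell\xi)\,\xi^{-2}d\xi\ge\frac12$. If $\ell\le2$, subtracting the integral over $[0,1]$ from the one over $[0,\infty)$ gives the lower bound $\pi\ell/2-\ell^2/2\ge\frac12$. If $\ell\ge2$, integration by parts gives

$$\int_1^\infty\frac{\cos\ell\xi}{\xi^2}\,d\xi\le\frac{1-\sin\ell}\ell\le\frac12 .$$

The last step is clear outside $[\pi,4]$, and on this interval it follows from $-\sin\ell\le\ell-\pi$.

*At least three sign changes.* Translate so that $s_2=0$, and put $\ell=s_3$ and $E_+=\int_0^\infty(1-|g|)_+^2$. If $\ell\ge1.6/M$, the bound $|g(s)|\le M\operatorname{dist}(s,\{0,\ell\})$ yields

$$E_+\ge\frac{1+2(1-0.2^3)}{3M}\ge\frac{0.99}M .$$

Otherwise, we use the interpolation bound $|g(s)|\le\frac M2|s(s-\ell)|$. Put $b=\ell\sqrt{M/2}$, so that $b^2\le1.28$. Then

$$E_+\ge\sqrt{\frac2M}\int_0^\infty(1-|u(u-b)|)_+^2\,du\ge\sqrt{\frac2M}\Big(b-\frac{b^3}3+\frac8{15}-\frac b2\Big)\ge\frac{0.75}{\sqrt M}.$$

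Here we used $(1-x)^2\ge1-2x$ on $[0,b]$, and $u(u-b)\le(u-b/2)^2$ on $[b,\infty)$. The same bounds hold on the negative half-line.

If $M>1$, then $|g|$ attains its maximum at some $s_0$, and $|g(s_0+s)|\ge M(1-s^2/2)$. Using this to bound $\int(|g|-1)_+^2$, we obtain

$$E\ge\min\Big\{\frac{1.98}M,\frac{1.5}{\sqrt M}\Big\}+\frac{16}{15}(M-1)^2\sqrt{\frac{2(M-1)}M}.$$

The first term decreases in $M$ and the second increases. On the intervals $[1,1.38]$, $[1.38,1.65]$, $[1.65,2.2]$, and $[2.2,\infty)$, the sum is therefore at least $1.276$, $1.167+0.114$, $0.9+0.39$, and $1.6$, respectively. Since $4/\pi<1.274$, the claim follows. ■

Next, we turn this into a pointwise inequality. Using the least cost of a transition as a potential is the classical device of the theory of phase transitions (Modica, 1987). For energies with higher derivatives of a fixed order, see Fonseca and Mantegazza (2000) and Brusca et al. (2024).

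For $z,v\in\mathbb R^{m+1}$ with coordinates $0,\dots,m$, let $\mathbf e=(1,0,\dots,0)$ and

$$c(z,v)=(1-|z_0|)^2+\delta\sum_{j=1}^m\frac{z_j^2}{j^2}+m\sum_{j=0}^{m-1}(v_j-z_{j+1})^2 .$$

**Lemma 3** *Let $0<\delta<1$ and $\sigma=(1-\delta)4/\pi$. There are $m\ge2$ and a locally Lipschitz function $\Phi:\mathbb R^{m+1}\to[0,\sigma]$ with $\Phi(-\mathbf e)=0$ and $\Phi(\mathbf e)=\sigma$ such that, for all $z$ and $v$,*

$$\limsup_{s\downarrow0}\frac{\Phi(z+sv)-\Phi(z)}s\le c(z,v).\tag{4}$$

**Proof** Call $\int c(\zeta,\zeta')$ the cost of a piecewise $C^1$ curve $\zeta$ defined on a compact interval of any length. We claim that, for some $m\ge2$, every curve from $-\mathbf e$ to $\mathbf e$ costs at least $\sigma$.

If not, choose a cheaper curve for each $m$. Extend it by constants, which costs nothing, and translate it so that $\zeta_0(0)=0$. Then

$$\int_{\mathbb R}\zeta_j^2\le\frac{2j^2}\delta\quad(1\le j\le m),\qquad\int_{\mathbb R}(\zeta_j'-\zeta_{j+1})^2\le\frac2m\quad(0\le j<m).$$

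For each fixed $j$, the functions $\zeta_j$ are thus equicontinuous and locally bounded as $m\to\infty$. Along a diagonal subsequence, they converge locally uniformly to functions $g_j$ with $g_j'=g_{j+1}$.

So $g=g_0$ is smooth, $g(0)=0$, and $\int(g^{(j)})^2\le2j^2/\delta$ for all $j\ge1$. This growth is subexponential, so Plancherel's theorem forces the spectrum of $g'$ into $[-1,1]$. Fatou's lemma gives $\int(1-|g|)^2\le\sigma$, which contradicts Lemma 2.

Now let $\Phi(z)$ be the smaller of $\sigma$ and the infimum of the costs of curves from $-\mathbf e$ to $z$. Appending a segment shows that $\Phi(z+sv)\le\Phi(z)+\int_0^sc(z+uv,v)\,du$. This gives (4) and, for unit vectors $v$, the local Lipschitz property. ■

### 3.2. Reduction to One Dimension

In this subsection, $R=1$ and $\kappa\le1$. We fix a labeling $y$ and put $T=T_1(y)$ and $P=P_1$. We also use the seminorm $[f]=\|\min(A,1)^{1/2}f\|\le\|f\|$. The first lemma gives bounds of the right order.

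**Lemma 4** *We have $[y]^2\le CT$. Moreover, $\|y-P_ty\|_1\le C\sqrt t\,T$ whenever $t\ge1$ and $\kappa t\le1$.*

**Proof** The function $p=\Pi_1y$ is smooth by elliptic regularity. Put $G=\|\nabla p\|^2$. Then $\|Lp\|^2\le G$, and $\|\mathrm{Hess}\,p\|^2\le2G$ by (F2). The set $U=\{|p|<\frac12\}$ has $\mu(U)\le4T$.

Let $\chi(s)$ be the point of $[-\frac12,\frac12]$ nearest to $s$. Applying (F1) to $\chi(p)|\nabla p|\nabla p$ gives

$$\int_U|\nabla p|^3\le\frac12\int|\nabla p|\big(|Lp|+|\mathrm{Hess}\,p|\big)\le2G .$$

By Hölder's inequality, $\int_U|\nabla p|^2\le3G^{2/3}T^{1/3}$. Since $|p-2\chi(p)|\le|y-p|$, we also have

$$G-2\int_U|\nabla p|^2=-\int(p-2\chi(p))\,Lp\le\sqrt{GT}.$$

If $G\ge T$, these bounds give $G\le7G^{2/3}T^{1/3}$. Hence $G\le343\,T$ in all cases, and $[y]^2=G+T\le344\,T$.

The function $g=2\chi(p)$ equals $y$ wherever $|y-p|\le\frac12$, so $\|y-g\|_1\le8T$. Further, $\mathrm{TV}(g)=2\int_U|\nabla p|\le4\sqrt{GT}\le CT$. The second claim now follows from (F3). ■

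Fix a smooth field $X$ with $|X|\le1$ and $N=N(X)<\infty$, and write $Df=\langle X,\nabla f\rangle$. If $N$ is small, then $D$ nearly commutes with $P$. The proof follows the semigroup interpolation of Ambrosio and Trevisan (2014).

**Lemma 5** *If $f=Pg$ with $\|g\|_\infty\le\beta$, then $\|DPf-PDf\|^2\le C(\beta^2N^2+\beta N\|Lf\|)$.*

**Proof** Put $w=DPf-PDf$, and let $u=P_sf$ and $v=P_{1-s}w$ for $0\le s\le1$. Since $u=P(P_sg)$, (F3) gives $|\nabla u|\le2\beta$. Hence $|w|,|v|\le4\beta$.

The function $\Psi(s)=\int v\,Du$ is continuous on $[0,1]$, and $\Psi(1)-\Psi(0)=\|w\|^2$. On $(0,1)$, we have $\Psi'=\int(v\,DLu-Du\,Lv)$. Consider the field

$$Y=\big(v\,Lu+\langle\nabla u,\nabla v\rangle\big)X-(Du)\nabla v-(Dv)\nabla u .$$

In its divergence, the Hessian terms cancel:

$$\operatorname{div}Y=v\,DLu-Du\,Lv+\big(v\,Lu+\langle\nabla u,\nabla v\rangle\big)\operatorname{div}X-\langle\nabla_{\nabla v}X,\nabla u\rangle-\langle\nabla_{\nabla u}X,\nabla v\rangle .$$

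The field and all of these terms are integrable. By (F1) and $\|Lu\|\le\|Lf\|$,

$$|\Psi'(s)|\le6\beta N\|\nabla v\|+4\beta N\|Lf\| .$$

The spectral theorem gives $\|\nabla v\|\le\|w\|/\sqrt{1-s}$. Integrating over $s$, we find $\|w\|^2\le12\beta N\|w\|+4\beta N\|Lf\|$, which implies the claim. ■

Condition (2) gives no control over derivatives of high order. We replace them by first derivatives along $X$ that are filtered after each step.

**Lemma 6** *For $0<\delta\le\frac12$, we have $-\frac2\pi\int y\operatorname{div}X\le(1+C\delta)T+C_\delta N^2$.*

**Proof** Take $m$, $\sigma$, and $\Phi$ from Lemma 3, and put $\eta=\delta/m$.

*Filters.* For $0\le j\le m$, let $\theta_j:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1+j/m^2]$, and equal to $0$ on $[1+(j+1)/m^2,\infty)$. Then $\theta_{j+1}\theta_j=\theta_j$, and all supports lie in $[0,1+2/m]$. The weight $\omega(a)=e^{-a}(1-e^{-a})$ satisfies

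$$\max(a,1)\,\omega(a)\le\sqrt{\min(a,1)} .$$

As a function of $x=e^{-a}$, the quotient $(\theta_j(a)-e^{-a})/\omega(a)$ extends continuously to $[0,1]$. By the Weierstrass theorem, there is thus a polynomial $\Theta_j$ in $e^{-a}$, without constant term, such that $|\Theta_j-\theta_j|\le\eta\omega$. It depends only on $\delta$. We use the same symbol for the operator $\Theta_j(A)$, which is a polynomial in $P$. Define

$$w_0=y,\qquad z_j=\Theta_jw_j,\qquad w_{j+1}=Dz_j .$$

By (F3) and induction, $z_j=Pg_j$ with $\|g_j\|_\infty\le C_\delta$. So $z=(z_0,\dots,z_m)$ is smooth, and both $z$ and its gradient are bounded by $C_\delta$.

*Sizes.* The spectral theorem gives $\|w_1\|\le\|\nabla z_0\|\le3[y]$. For $j\ge1$, the bound $\sqrt a\,|\Theta_j(a)|\le\sqrt{1+2/m}+\eta\le1+2/m$ gives

$$\|w_{j+1}\|\le\|\nabla z_j\|\le(1+2/m)\|w_j\| .$$

Thus $\|w_j\|\le3e^2[y]$ for $1\le j\le m$. By Lemma 4, we obtain the following bounds, with constants that do not depend on $m$:

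$$[w_j]\le C\sqrt T,\quad\|Lz_j\|\le3[w_j]\le C\sqrt T\quad(j\ge0),\qquad\|z_j\|\le2\|w_j\|\le C\sqrt T\quad(j\ge1).\tag{5}$$

Moreover,

$$\|y-z_0\|\le\|(1-\theta_0(A))y\|+\eta[y]\le(1+C\delta)\sqrt T .\tag{6}$$

*Defects.* For $j<m$, write

$$Dz_j-z_{j+1}=D(1-\Theta_{j+1})\Theta_jw_j+(D\Theta_{j+1}-\Theta_{j+1}D)z_j .$$

Since $(1-\theta_{j+1})\theta_j=0$, we have $|(1-\Theta_{j+1})\Theta_j|\le3\eta\omega$. The first summand therefore has norm at most $3\eta[w_j]$. For the second, we use

$$DP^l-P^lD=\sum_{i=0}^{l-1}P^{l-1-i}(DP-PD)P^i$$

and apply Lemma 5 to $f=P^iz_j$. Together with (5), this yields

$$\|Dz_j-z_{j+1}\|^2\le C\eta^2T+C_\delta(N^2+N\sqrt T).\tag{7}$$

*Integration.* We have $(1-|z_0|)^2\le(y-z_0)^2$ and $m^2\eta^2=\delta^2$. Hence (5)–(7) give

$$\int c(z,Dz)\le(1+C\delta)T+C_\delta(N^2+N\sqrt T).$$

The function $\Phi\circ z$ is bounded and Lipschitz. By (4), it satisfies $D(\Phi\circ z)\le c(z,Dz)$ wherever it is differentiable, hence almost everywhere. So (F1) gives $-\int\Phi(z)\operatorname{div}X\le\int c(z,Dz)$.

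Finally, $\Phi(y\mathbf e)=\sigma(1+y)/2$, and

$$\|\Phi(z)-\Phi(y\mathbf e)\|\le C_\delta\|z-y\mathbf e\|\le C_\delta\sqrt T .$$

Since $\int\operatorname{div}X=0$, it follows that

$$-\frac\sigma2\int y\operatorname{div}X\le(1+C\delta)T+C_\delta(N^2+N\sqrt T).$$

Bounding $C_\delta N\sqrt T$ by $\delta T+C_\delta^2N^2/\delta$ and dividing by $1-\delta$ completes the proof. ■

### 3.3. Sharp Cut Bounds

We can now prove the main inequality.

**Theorem 7** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\mu$ satisfy (2), in any dimension, and let $R>0$ with $R^2\ge C_\delta\kappa$. Then for every labeling $y$ there is a set $S$ with*

$$\frac4{\pi R}\operatorname{Per}(S)\le(1+\delta)\,T_R(y)\qquad\text{and}\qquad\mu(y_S\ne y)\le C_\delta\,T_R(y).$$

**Proof** Let $R=1$, $T=T_1(y)$, and $\delta\le\frac12$. We choose $t\ge1$ below, depending only on $\delta$, and require $\kappa\le\delta/t$.

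Put $u=P_ty$ and $W=\{|u|<1-\delta\}$. Let $Z=\nabla u/|\nabla u|$ on $W\cap\{\nabla u\neq0\}$ and $Z=0$ elsewhere. By Lemma 4,

$$\|Z\|^2\le\mu(W)\le\|y-u\|_1/\delta\le C\sqrt t\,T/\delta .$$

The field $X$ from (F4) thus has $N(X)^2\le CT/(\delta\sqrt t)$. Fix $t$ so large that the term $C_\delta N^2$ in Lemma 6 is at most $\delta T$. The coarea formula then gives

$$\frac2\pi\int_{-1+\delta}^{1-\delta}\operatorname{Per}(\{u>s\})\,ds=\frac2\pi\int_W|\nabla u|=-\frac2\pi e^{\kappa t}\int y\operatorname{div}X\le(1+C\delta)T .$$

Hence some set $S=\{u>s\}$ with $|s|<1-\delta$ has $\frac4\pi\operatorname{Per}(S)\le(1+C\delta)T$. Wherever $y_S\ne y$, we have $|y-u|\ge\delta$, so $\mu(y_S\ne y)\le C\sqrt t\,T/\delta$. Replacing $\delta$ by $\delta/C$ finishes the proof. ■

The reverse bound holds for sets whose perimeter cannot be lowered much by a small change. It follows by applying Theorem 7 at all relevant cutoffs and comparing with (F3).

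**Lemma 8** *For every $\delta\in(0,1)$ there is $\Gamma\ge1$ with the following property. Let $R^2\ge\Gamma\kappa$, and let $S$ be a set of finite perimeter such that*

$$\operatorname{Per}(S')\ge(1-1/\Gamma)\operatorname{Per}(S)\quad\text{whenever}\quad\mu(S\triangle S')\le\Gamma\operatorname{Per}(S)/R .\tag{8}$$

*Then $T_R(y_S)\le(1+\delta)\frac4{\pi R}\operatorname{Per}(S)$.*

**Proof** Let $R=1$ and $0<\gamma\le\frac14$, and put $\Gamma=11C_\gamma/\gamma^2$ with $C_\gamma$ from Theorem 7. Write $y=y_S$ and $b=\frac4\pi\operatorname{Per}(S)$. The function $\tau(a)=T_{\sqrt a}(y)$ is nonincreasing. By the spectral theorem and (F3),

$$\int_0^\infty\tau(a)\,se^{-sa}\,da=\int y\,(y-P_sy)\le e^{\kappa s}\sqrt{\pi s}\;b .\tag{9}$$

Let $a\ge\gamma^2$. Taking $s=1/a$ in (9) shows that $\tau(a)\le8b/\sqrt a\le8b/\gamma$. Theorem 7, with accuracy $\gamma$ and cutoff $\sqrt a$, therefore produces a set $S'$ to which (8) applies. Consequently,

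$$\Delta(a):=\tau(a)-(1-2\gamma)\,b/\sqrt a\ge0\qquad\text{for all }a\ge\gamma^2 .$$

On the other hand, (9) with $s=1$ and $\kappa\le\gamma$ gives

$$\int_{\gamma^2}^\infty\Delta(a)e^{-a}\,da\le e^\kappa\sqrt\pi\,b-(1-2\gamma)(\sqrt\pi-2\gamma)\,b\le C\gamma b .$$

So $\Delta(a)\le C\sqrt\gamma\,b$ for some $a\in[1-\sqrt\gamma,1]$. Then $\tau(1)\le\tau(a)\le(1+C\sqrt\gamma)b$, and it remains to choose $\gamma$ small. ■

As shown in Section 3.4, the population version of task (1) for a spectral kernel is the first of the two objectives

$$F_R(y)=T_R(y)+\Big(\int y\Big)^2,\qquad J_R(S)=\frac4{\pi R}\operatorname{Per}(S)+\Big(\int y_S\Big)^2 .$$

The second is a minimum cut objective with a penalty for imbalance. Denote their infima by $F_R^*$ and $J_R^*$.

**Theorem 9** *For every $\delta\in(0,1)$ there is $C_\delta$ such that (2), $R^2\ge C_\delta\kappa$, and $J_R^*\le1/C_\delta$ imply*

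$$(1-\delta)J_R^*\le F_R^*\le(1+\delta)J_R^* .$$

*Moreover, for every labeling with $F_R(y)\le(1+\delta/2)F_R^*$ there is a set $S$ with $J_R(S)\le(1+\delta)J_R^*$ and $\mu(y_S\ne y)\le\delta$.*

**Proof** Let $R=1$, drop the index $R$, and put $\varepsilon=\delta/20$. If two labelings $y,y'$ differ on a set of measure $\alpha$, then

$$\Big(\int y'\Big)^2\le\Big(\int y\Big)^2+4\alpha\Big|\int y\Big|+4\alpha^2 .\tag{10}$$

Sets of bounded perimeter are precompact in $L^1_{\rm loc}$, and hence in $L^1(\mu)$. By lower semicontinuity, $J$ has a minimizer $S_0$, and $J^*>0$ because $\mathcal X$ is connected.

Take $\Gamma$ from Lemma 8 with accuracy $\varepsilon$, and let $\mu(S_0\triangle S')\le\Gamma\operatorname{Per}(S_0)$. Minimality, (10), and $\operatorname{Per}(S_0)\le J^*$ give

$$\operatorname{Per}(S')\ge\big(1-\pi\Gamma\sqrt{J^*}-\pi\Gamma^2J^*\big)\operatorname{Per}(S_0).$$

For small $J^*$, this implies (8). Hence $F^*\le F(y_{S_0})\le(1+\varepsilon)J^*$.

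Conversely, let $F(y)\le4J^*$, and take $S$ from Theorem 7 with accuracy $\varepsilon$. By (10),

$$J(S)\le\big(1+\varepsilon+4C_\varepsilon\sqrt{F(y)}+4C_\varepsilon^2F(y)\big)F(y).$$

For small $J^*$, we get $J(S)\le(1+2\varepsilon)F(y)$ and $\mu(y_S\ne y)\le4C_\varepsilon J^*\le\delta$. Both claims follow, since $(1+2\varepsilon)(1+\delta/2)(1+\varepsilon)\le1+\delta$. ■

The same argument applies to the Cheeger constant $h=\inf_{0<\mu(S)<1}\operatorname{Per}(S)/(\mu(S)\mu(S^c))$. If $\Pi_R$ has finite rank, the quotient in the next statement is, up to an additive constant, the 2-means objective on the embedding by the orthonormal eigenfunctions in its range.

**Corollary 10** *For every $\delta\in(0,1)$ there is $C_\delta$ such that (2), $h>0$, and $R\ge C_\delta(\sqrt\kappa+h)$ imply*

$$(1-\delta)\,h\le\pi R\inf_{\operatorname{Var}(y)>0}\frac{T_R(y)}{\operatorname{Var}(y)}\le(1+\delta)\,h .$$

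**Proof** We have $\operatorname{Var}(y_S)=4\mu(S)\mu(S^c)$, and the map $v\mapsto v(1-v)$ is $1$-Lipschitz on $[0,1]$.

For the lower bound, we may assume $\pi RT_R(y)\le h\operatorname{Var}(y)$. Take $S$ from Theorem 7 with accuracy $\delta/2$. If $R/h$ is large, then $\operatorname{Var}(y_S)\ge(1-\delta/2)\operatorname{Var}(y)$. Hence

$$(1+\delta/2)\,\pi RT_R(y)\ge4\operatorname{Per}(S)\ge(1-\delta/2)\,h\operatorname{Var}(y).$$

For the upper bound, take $\Gamma\ge1/\delta$ from Lemma 8 with accuracy $\delta/4$. Choose $S$ with $0<\mu(S)<1$ and $\operatorname{Per}(S)\le(1+\frac1{2\Gamma})h\mu(S)\mu(S^c)$. Every $S'$ as in (8) satisfies

$$\operatorname{Per}(S')\ge h\,\mu(S')(1-\mu(S'))\ge\Big(1-\frac1{2\Gamma}-\frac{\Gamma h}R\Big)\operatorname{Per}(S).$$

So Lemma 8 applies once $R\ge2\Gamma^2h$, and it gives the claim. ■

Now let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Then $\kappa=0$, and $T_{\sqrt k}(y)$ is the Hermite weight of $y$ above degree $k$. Let $I(v)$ be the perimeter of a half-space of measure $v$. The function $I$ is concave and vanishes at $0$ and $1$. It satisfies $I(\frac12)=1/\sqrt{2\pi}$ and $I(v)\le Cv\sqrt{\log(1/v)}$ for $v\le\frac12$. The Gaussian isoperimetric inequality states that $\operatorname{Per}(S)\ge I(\mu(S))$ (see Bakry et al., 2014).

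**Corollary 11** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for all $d$, all $v\in(0,\frac12]$, and all $k\ge C_\delta\log(1/v)$. Every set $S\subset\mathbb R^d$ of Gaussian measure $v$ satisfies*

$$T_{\sqrt k}(y_S)\ge(1-\delta)\,\frac{4I(v)}{\pi\sqrt k},$$

*and half-spaces of measure $v$ satisfy the reverse bound with $1+\delta$ in place of $1-\delta$.*

**Proof** By concavity and isoperimetry, $|\mu(S')-v|\le\varepsilon v$ implies $\operatorname{Per}(S')\ge(1-\varepsilon)I(v)$. Also, $I(v)/(v\sqrt k)$ is as small as we wish if $C_\delta$ is large. Half-spaces therefore satisfy (8), and Lemma 8 gives the upper bound.

For the lower bound, we may assume $T_{\sqrt k}(y_S)\le4I(v)/(\pi\sqrt k)$. Theorem 7 with accuracy $\delta/2$ then gives a set $S'$ with $|\mu(S')-v|\le\delta v/2$. Thus $(1+\delta/2)T_{\sqrt k}(y_S)\ge(1-\delta/2)\,4I(v)/(\pi\sqrt k)$. ■

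In particular, the constant $4/\pi$ in Theorem 7 cannot be increased.

**Corollary 12** *For every $\delta\in(0,1)$ and every integer $k\ge C_\delta$ there is $\tau>0$ with the following property. If $f:\{-1,+1\}^d\to\{-1,+1\}$ has mean zero and $\sum_{U\ni i,\,|U|\le k}\hat f(U)^2\le\tau$ for all $i$, then*

$$\sum_{|U|>k}\hat f(U)^2\ge(1-\delta)\Big(\frac2\pi\Big)^{3/2}\frac1{\sqrt k}.$$

**Proof** Let $p$ be the part of the multilinear expansion of $f$ of degree at most $k$. The left-hand side equals $\mathbb E(f-p)^2$, which is at least $1-2\,\mathbb E|p|+\mathbb Ep^2$.

Replace the uniform input by a standard Gaussian one. This preserves $\mathbb Ep=0$ and $\mathbb Ep^2\le1$. By the invariance principle, it changes $\mathbb E|p|$ by an amount that tends to zero with $\tau$ for fixed $k$, uniformly in $d$ (Mossel et al., 2010; O'Donnell, 2014, Chapter 11). It therefore suffices to bound the Gaussian quantity.

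With $y=\operatorname{sign}p$ and $\operatorname{sign}0=1$, this quantity is $\|y-p\|^2\ge T_{\sqrt k}(y)+(\int y)^2$. If $|\int y|\ge\delta/4$, the second term exceeds $k^{-1/2}$ for large $k$. Otherwise, the smaller class has a measure $v$ with $I(v)\ge(1-\delta/4)/\sqrt{2\pi}$. Corollary 11 with accuracy $\delta/4$ then bounds the first term from below by $(1-\delta/2)(2/\pi)^{3/2}k^{-1/2}$. Choosing $\tau$ small completes the proof. ■

As the number of variables grows, the tail of majority tends to $(2/\pi)^{3/2}k^{-1/2}(1+\mathcal O(1/k))$ (O'Donnell, 2014, Chapter 5). So this constant is sharp as well. For odd transitive-symmetric functions, the influence sums above are at most $k/d$, so the corollary covers the class in Kalai's conjecture.

### 3.4. Algorithmic Framework

Algorithm 1 applies the method of Gieseke et al. (2013) to a spectral kernel. The smoothing in the proof of Theorem 7 is needed only for the analysis.

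> **Algorithm 1** Fixed-Rank Low-Density Separation
>
> **Input:** Patterns $x_1,\dots,x_n$, a spectral kernel with cutoff $R$, and $\lambda>0$.
> **Output:** A labeling $\hat y_n$ of $\mathcal X$.
>
> 1. Compute the eigendecomposition of the centered kernel matrix.
> 2. Compute an optimal solution $(\mathbf y,f)$ of task (1) by Theorem 1.
> 3. **return** $\hat y_n=\operatorname{sign}(f-\bar f)$

Let $B=\inf\{\operatorname{Per}(S):\mu(S)=\frac12\}$ be the value of the minimum bisection.

**Theorem 13** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $\mu$ satisfy (2), and fix $\lambda>0$ and a spectral kernel with cutoff $R\ge C_\delta(\sqrt\kappa+B)$. Let the patterns be drawn independently from $\mu$. Then, almost surely, for all large $n$ there is a set $S$ with*

$$\operatorname{Per}(S)\le(1+\delta)B,\qquad|\mu(S)-\tfrac12|\le\delta,\qquad\mu(\hat y_n\ne y_S)\le\delta .$$

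**Proof** Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of the functions with mean zero in the range of $\Pi_R$, and let $\bar\phi$ be its sample mean. Then $F_R(y)=\min_{\mathbf c}\|y-\langle\mathbf c,\phi\rangle\|^2$. Minimizing over $y$ first shows that

$$F_R^*=\min_{\mathbf c\in\mathbb R^r}G(\mathbf c),\qquad G(\mathbf c)=\int(1-|\langle\mathbf c,\phi\rangle|)^2 .$$

The centered functions in (1) are exactly those of the form $\langle\mathbf c,\phi-\bar\phi\rangle$. After eliminating the labels and dividing by $n$, the objective becomes

$$G_n(\mathbf c)=\frac1n\sum_{i=1}^n\big(1-|\langle\mathbf c,\phi(x_i)-\bar\phi\rangle|\big)^2+\frac\lambda n\,q(\mathbf c),$$

where $q\ge0$ is a fixed quadratic form.

By the strong law of large numbers, $\bar\phi\to0$ and the sample covariance of $\phi$ tends to the identity. The functions $G_n$ are therefore uniformly Lipschitz on bounded sets. They converge to $G$ on a countable dense set, and hence uniformly on bounded sets. The minimizers $\mathbf c_n$ stay bounded, because $G_n(\mathbf c_n)\le G_n(0)=1$ bounds the sample variance of $\langle\mathbf c_n,\phi\rangle$ by $4$. Thus $G(\mathbf c_n)\to F_R^*$, and

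$$\sqrt{F_R(\hat y_n)}\le\|\hat y_n-\langle\mathbf c_n,\phi\rangle\|\le\sqrt{G(\mathbf c_n)}+2|\langle\mathbf c_n,\bar\phi\rangle|\longrightarrow\sqrt{F_R^*}.$$

Since $0<J_R^*\le4B/(\pi R)$, Theorem 9 applies to $\hat y_n$ for large $n$. It gives a set $S$ with $\mu(\hat y_n\ne y_S)\le\delta$ and

$$\frac4{\pi R}\operatorname{Per}(S)+(2\mu(S)-1)^2\le(1+\delta)\frac{4B}{\pi R}.$$

This bounds the perimeter. It also bounds the imbalance once $R\ge B/\delta^2$. ■

## 4. Conclusions

Under a lower curvature bound, we have shown that the spectral tail of a labeling controls the perimeter of a nearby set, with the sharp constant and uniformly in the dimension. For spectral kernels with a sufficiently large cutoff, exact fixed-rank unsupervised least-squares classification therefore approximates the minimum bisection on large samples, up to small errors in perimeter, balance, and labeling. The same inequality identifies half-spaces and majority as asymptotic minimizers of Hermite and Fourier tails.

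Several questions remain open. The constant $C_\delta$ is not explicit, because Lemma 3 uses compactness. The required cutoff is dimension-free, but the rank is not: for Gaussian data, it is $\binom{d+k}k-1$. Finally, Theorem 13 assumes that the spectral kernel is given and provides no bound on the sample size. A quantitative version for eigenfunctions estimated from the data would be a natural next step.
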